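# PRICE ADJUSTMENT UNDER ARBITRARY REACTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Several firms face linear demand, and each moves its price according to a fixed sign-preserving function of its own excess demand. When the number of firms is unrestricted, no algorithm can decide from the demand coefficients whether equilibrium is stable for all such functions. This remains true among markets which satisfy the Hicks conditions and the weak law of demand and are stable at all constant adjustment speeds. With random demand and at most five firms, the corresponding question has a simple answer. Outside a null set of markets, decreasing-step adjustment settles for all reaction functions and all bounded i.i.d. shocks exactly when the demand matrix is diagonally stable. A three-firm market separates the two kinds of stability.*

## 1. Introduction

Economic theory tells a seller to raise its price when demand exceeds supply, but not by how much. Since Samuelson [2] and Metzler [3], students of stability have therefore sought conditions on demand under which the details of the reaction do not matter. For constant adjustment speeds this is the problem of D-stability [4]. Arrow, Block and Hurwicz [5] let each price respond through any sign-preserving function of its excess demand. With linear demand one obtains the systems whose "absolute stability" was studied by Persidskii [6]. The standard sufficient condition is diagonal stability [6, 7]. Necessary and sufficient conditions appear to be known only for special classes, such as gross substitutes.

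Barta and Varaiya [1] brought this question into a stochastic environment. They reduce the convergence of prices under uncertain demand to the stability of a differential equation. In their last theorem they assume, following Fisher [8], that this equation is stable for every sign-preserving reaction function, and they argue that the conditions which ensure this are very restrictive. They also find that nonlinear reactions to noise displace the equilibrium. Two questions are left open. Which markets are stable however the firms react? And does the answer survive the noise?

We prove three results, all for linear demand. (a) The first question has no algorithmic answer when the number of firms is part of the data. (b) Already with three firms there is an open set of absolutely stable markets which are not diagonally stable, and in one of them arbitrarily small shocks can sustain a price cycle. (c) With at most five firms, and apart from a null set, diagonal stability is necessary and sufficient for prices to settle under all reactions and all bounded i.i.d. shocks.

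The main difficulty in (a) is that a reaction function does not change with time. A firm must respond in the same way whenever it meets the same excess demand, so speeds cannot be switched at will. We use this restriction as a memory: the reaction function serves as a tape which is read once as excess demand rises and again as it falls.

Section 2 gives the model and states (a), which is proved in Section 3. Section 4 treats random demand. Earlier work is discussed in Section 5.

## 2. The Adjustment Model

There are $N$ firms. The vector $p=(p^1,\dots,p^N)$ measures prices from equilibrium, and mean excess demand is $y=Ap$. A *reaction function* is a map $H:\mathbb R\to\mathbb R$ which satisfies the following condition.

(C1) $H$ is Lipschitz, $xH(x)>0$ for $x\ne0$, and $\int_0^xH\to\infty$ as $|x|\to\infty$.

Firm $n$ has its own reaction function $H^n$, and prices obey

$$\dot p^n=H^n((Ap)^n),\qquad n=1,\dots,N. \tag{2.1}$$

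We write $H(y)$ for the vector with components $H^n(y^n)$, and $A'$ for the transpose of $A$. The matrix $A$ is *absolutely stable* if the origin is globally asymptotically stable for every choice of reaction functions. It is *diagonally stable* if $PA+A'P$ is negative definite for some positive diagonal $P$.

By the theorem of Novikov and Boone [9] there is a finitely presented group $G$ for which no algorithm decides whether a word represents the identity. Fix such a group.

**T2.1.** *From each nonempty word $w$ one can compute a rational matrix $A=A_w$, whose size depends on $w$, with the following properties.*

*(i) $A+A'$ is negative semidefinite (the weak law of demand).*

*(ii) All principal minors of $-A$ are positive (the Hicks conditions).*

*(iii) The origin is globally asymptotically stable for (2.1) whenever all the reaction functions are strictly increasing.*

*(iv) If $w\ne1$ in $G$, then $A$ is absolutely stable.*

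*(v) If $w=1$ in $G$, then (2.1) has a nonconstant periodic solution for some bounded nondecreasing reaction functions.*

*Consequently no algorithm decides absolute stability of rational matrices, even among those satisfying (i)–(iii). The same holds if only nondecreasing reaction functions are admitted.*

Before turning to the proof we note what the theorem excludes. Tests by minors, eigenvalues or matrix inequalities are algorithms, so none of them characterizes absolute stability for all $N$. Moreover, the words equal to 1 can be enumerated, and hence the remaining words cannot. Thus every sufficient condition whose certificates can be checked mechanically misses some absolutely stable market.

The theorem also applies to Fisher's rule, equation (3.17) of [1], in which a firm reacts to the gap between its best reply and its current price. Let costs be zero and let demand have slope matrix $A-\frac12\operatorname{diag}A$. Near an interior Nash equilibrium that gap is $(Ap)^n/|a_{nn}|$. So, with unrestricted prices and the class (C1), the stability hypothesis of T3.3 in [1] is undecidable for linear demand.

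## 3. Markets Which Solve Word Problems

### 3.1 *Systems of Relations*

Let $Z$ be a finite-dimensional real vector space with rational coordinates. A *relation* $\dot a\sim b$ is a pair of rational linear forms on $Z$. A $C^1$ curve $z:\mathbb R\to Z$ satisfies it if, for some reaction function $H$ and some constant $c$,

$$a(\dot z(t))=H(b(z(t))-c)\quad\text{for all }t.$$

A *system* is a finite list of relations $\dot a_n\sim b_n$. A *motion* of the system is a curve which satisfies all the relations and along which no linear form is monotone unless it is constant. The last requirement holds automatically for periodic curves. The negative of a motion is a motion, with $H(x)$ replaced by $-H(-x)$.

The system is *regular* if

$$\textstyle\sum_n a_n(z)b_n(z)=0\quad\text{for all }z\in Z, \tag{3.1}$$

$$a_n(z)b_n(z)=0\text{ for all }n\quad\text{only if }z=0. \tag{3.2}$$

**L3.1.** *From a regular system of $N$ relations one can compute a rational $N\times N$ matrix $A$ which satisfies (i) and (ii) of T2.1 and has the following properties. If the origin is not globally asymptotically stable for (2.1), the system has a nonconstant motion. If the system has a nonconstant periodic motion, (2.1) has a nonconstant periodic solution. In both directions the reaction functions are unchanged.*

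*Proof.* Let $U$ and $V$ have rows $a_n$ and $b_n$. Both have full column rank by (3.2), and $U'V$ is skew-symmetric by (3.1). Put

$$L=(U'U)^{-1}U',\qquad \Pi=I-UL,\qquad A=VL-L'V'\Pi-\Pi .$$

Here $\Pi$ is the orthogonal projection whose kernel is the range of $U$. Since $VL=L'(U'V)L+\Pi VL$, we have

$$AU=V,\qquad A+A'=-2\Pi .$$

This gives (i), and shows that the principal minors of $-A$ are nonnegative. If one vanished, there would be $x\ne0$ with $x^n(Ax)^n=0$ for all $n$. Then $\Pi x=0$, so $x=Uz$ and $Ax=Vz$, contrary to (3.2). This proves (ii).

In the coordinates $y=Ap$, equation (2.1) reads $\dot y=AH(y)$. The function $\Phi(y)=\sum_n\int_0^{y^n}H^n$ is positive definite and proper, and $\dot\Phi=-|\Pi H(y)|^2$. So the origin is Lyapunov stable and solutions are bounded in forward time.

Suppose some solution does not tend to 0. Its limit set is compact, omits 0, and lies in $\{\Pi H(y)=0\}$. Take a solution $y(t)$ in a minimal subset of it, and put $z(t)=\int_0^tLH(y)$. Then

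$$U\dot z=H(y),\qquad y=y(0)+Vz,$$

so $z$ is nonconstant and satisfies the relations. A linear form in $z$ is an affine function of $y$. If it is monotone in $t$, it is constant on the limit set of $y(t)$, which is the whole minimal set. Hence $z$ is a motion.

Conversely, if $U\dot z=H(Vz-c)$, then $y=Vz-c$ solves $\dot y=AH(y)$. ∎

### 3.2 *Logical Constraints*

In this subsection and the next, $z=(q,v)$, and each relation links a form in the rates $\alpha=\dot q$ to a form in $v$. Regularity is arranged afterwards.

Certain coordinates of $\alpha$ are called *switches*. A *literal* is a switch $s$ or its negative $\bar s=-s$, and it is *true* when it is strictly positive. A *clause* is a set of literals belonging to distinct switches.

To *install* a clause $C$ is to introduce new variables $v_{C,\lambda}$, $\lambda\in C$, confined to the hyperplane $\sum_\lambda v_{C,\lambda}=0$, together with the relations $\lambda\sim v_{C,\lambda}$. Along a motion, $v_{C,\lambda}-c_{C,\lambda}$ has the sign of $\lambda$, and these functions have a constant sum $\kappa_C$. Therefore:

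(3.3) If all literals of an installed clause are true at one time, then at every time at least one of them is true.

We have no direct control over the constants $\kappa_C$, so we must force the premise of (3.3). Given a nonempty finite list $\mathcal P$ of clauses, add new switches called *markers*: one named $e_0$, and two, $e_C$ and $e_C^*$, for each $C\in\mathcal P$. Install

- the clauses of $\mathcal P$;
- $\{\bar e,\bar e^*\}$ for every pair of distinct markers $e,e^*$;
- $\{\lambda,\bar e_C\}$ and $\{\lambda,\bar e_C^*\}$ for $\lambda\in C\in\mathcal P$.

**L3.2.** *Suppose $e_0\not\equiv0$ along a motion. After replacing the motion by its negative if necessary, each $C\in\mathcal P$ has a true literal at every time, and has all its literals true at some time. No such motion exists when all the reaction functions are strictly increasing.*

*Proof.* By the definition of a motion, a switch either vanishes identically or takes both signs. Suppose one switch in an installed two-literal clause vanishes identically. Then both variables of the clause are constant, so the other switch is constant and hence zero. Since $e_0\not\equiv0$, all markers and all switches occurring in $\mathcal P$ take both signs.

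Take any three markers $e_1,e_2,e_3$, and let $\kappa_{ij}$ be the constant of $\{\bar e_i,\bar e_j\}$. If $\kappa_{12}\ge0\ge\kappa_{13}$, then

$$e_2>0\Rightarrow e_1<0\Rightarrow e_3>0,\qquad e_3<0\Rightarrow e_1>0\Rightarrow e_2<0 .$$

So $e_2,e_3$ are both positive at one time and both negative at another. This makes $\kappa_{23}$ both negative and positive, which is impossible. Hence any two of these constants with a common index have the same strict sign, and so all do. Negating the motion if necessary, we make them positive. Then at every time at least one of any two markers is negative.

Let $\lambda\in C\in\mathcal P$. At a time when $\lambda>0$, one of the two markers of $C$ is negative, say $e_C$. By (3.3), $\lambda>0$ whenever $e_C\ge0$. At a time when $e_C>0$ we therefore have $\lambda>0$ and $e_C^*<0$. By (3.3) again, $\lambda>0$ whenever $e_C^*\ge0$. Thus every literal of $C$ is true whenever either marker of $C$ is positive, and (3.3) applies to $C$.

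Finally, with strictly increasing reaction functions, any two markers are strictly decreasing functions of each other along the motion. For three markers this forces all to be constant, and hence zero. ∎

### 3.3 *The Word Problem*

Treat the inverses of the generators of $G$ as further letters. We obtain a finite alphabet $\Sigma$ and a finite set $\mathcal R$ of nonempty words, such that a word equals 1 in $G$ exactly when insertions and deletions of members of $\mathcal R$ reduce it to the empty word $\emptyset$.

Let $\Omega$ be the graph made of one oriented 4-cycle for each letter, the cycles meeting only at a base vertex $*$. Its fundamental group is the free group $F$ on $\Sigma$, which maps onto $G$. A *tile* is one of the pairs $(\sigma,\sigma)$, $(\rho,\emptyset)$, $(\emptyset,\rho)$, with $\sigma\in\Sigma$ and $\rho\in\mathcal R$.

We build a graph $\Gamma$ and simplicial maps $\phi_1,\phi_2:\Gamma\to\Omega$. Begin with a vertex $o$, sent to $*$, and attach to it the following otherwise disjoint parts.

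- For each tile $(P,Q)$, a cycle of length $4\max(|P|,|Q|)$, which $\phi_1$ wraps along $P$ and $\phi_2$ along $Q$. The empty word corresponds to the constant map.
- An edge from $o$ to a vertex *in*, sent to $*$ by both maps.
- A path from $o$ to a vertex $\hat o$, which $\phi_1$ wraps backwards along $w$ and $\phi_2$ sends to $*$. It is followed by an edge from $\hat o$ to a vertex *out*, sent to $*$ by both maps.

Neither graph contains a triangle.

Take switches $W,S,T$, a switch $f_u$ for each vertex $u$ of $\Gamma$, and switches $g^1_r,g^2_r$ for each vertex $r$ of $\Omega$. Let $\mathcal P$ consist of these clauses, for $k=1,2$:

(a) $\{\bar W\}\cup\{f_u:u\in\Gamma\}$;

(b) $\{\bar W,\bar f_u,\bar f_{u'}\}$ and $\{\bar W,\bar g^k_r,\bar g^k_{r'}\}$, for distinct nonadjacent vertices;

(c) $\{\bar W,\bar f_u,g^k_{\phi_k(u)}\}$ for each $u$;

(d) $\{W,S,T\}$, $\{W,\bar S,\bar T\}$, $\{\bar W,\bar S,T,f_{\rm in}\}$, $\{\bar W,S,\bar T,f_{\rm out}\}$.

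Add markers and install clauses as in Section 3.2. Finally, add coordinates $\eta_1,\eta_2$ to $\alpha$ and $\theta_1,\theta_2$ to $v$, with the relations

$$W\sim\theta_k,\qquad \eta_k\sim\theta_k,\qquad \eta_k+g^k_r\sim\theta_k\quad(r\in\Omega). \tag{3.4}$$

Call the resulting system $\mathcal S_w$. The variable $\theta_k$ is the position on tape $k$, and the vector $g^k$ is the symbol found there.

**L3.3.** *If $\mathcal S_w$ has a motion with $e_0\not\equiv0$, then $w=1$ in $G$.*

*Proof.* Apply L3.2. By the first two clauses in (d), $S$ and $T$ have strictly opposite signs on the closed set $\{W\le0\}$. Each of the last two clauses is wholly true at some time, so $S$ takes both signs on this set. Hence there is an interval $[t_0,t_1]$, with $W>0$ inside and $W=0$ at the ends, such that $S$ has opposite signs at the ends. By (d), $f_{\rm in}>0$ at one end and $f_{\rm out}>0$ at the other.

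On this interval the vertices $u$ with $f_u>0$ span a vertex or an edge, by (a) and (b). Normalizing the positive parts of the $f_u$ gives the barycentric coordinates of a continuous path $\beta$ in $\Gamma$. In the same way, using (c), the $g^k_r$ give a path $\beta_k$ in $\Omega$.

By (3.4), $\theta_k(t_0)=\theta_k(t_1)$, and each $g^k_r$ is a continuous function of $\theta_k$. So $\beta_k$ is the continuous image of a closed path in an interval. It is therefore a null-homotopic loop.

The ends of $\beta$ lie on the edges at *in* and *out*, so $\phi_k\circ\beta$ is a loop at $*$. By (c), the point $\phi_k(\beta(t))$ lies in the smallest closed simplex containing $\beta_k(t)$. Linear interpolation is thus a free homotopy between the two loops, and $\phi_k\circ\beta$ represents the identity of $F$.

On the other hand, orient $\beta$ from *in* to *out*. With its ends fixed, it is homotopic to a path which goes to $o$, runs around tile cycles in either direction, and leaves through $\hat o$. Its two images therefore represent $Pw^{-1}$ and $Q$, where $P,Q\in F$ have the same image in $G$. Both are trivial, so $w=1$ in $G$. ∎

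We need the converse in a strong form.

**L3.4.** *From $w$ one can compute an odd prime $m$ with the following property. If $w=1$ in $G$, then $\mathcal S_w$ has a smooth motion $(q,v)$ of period $m$, with bounded nondecreasing reaction functions, such that $q$ is odd, $v$ is even, and*

$$\textstyle\sum_{j=0}^{m-1}(q,v)(t+j)=0 . \tag{3.5}$$

*Along it, $e_0$ is strictly decreasing on $[0,1]$ and constant on $[1,m/2]$.*

*Proof.* See Appendix A.1.

### 3.4 *Proof of T2.1*

We embed $\mathcal S_w$ in a regular system. Its variables are $m$ copies $(q_i,v_i)$, $i\in\mathbb Z_m$, confined to the subspace $\sum_i(q_i,v_i)=0$, and scalars $X_i,Y_i$. For linear forms $a,b$, let $B_i(a,b)$ denote the three relations

$$\dot Y_i+\dot a\sim X_i-b,\qquad \dot Y_i-\dot a\sim X_i+b,\qquad -2\dot X_i\sim Y_i .$$

Together they contribute $-2ab$ to the sum in (3.1).

Let $\mathcal O_i$ consist of the coordinates of $q_{i+j}+q_{i-j}$ and $v_{i+j}-v_{i-j}$, for all $j$. Let $\mathcal E_i$ consist of the coordinates of $q_{i+j}-q_{i-j}$ and $v_{i+j}+v_{i-j}$. Both sets contain the zero form. For each $i$ impose the following relations.

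(I) $2\dot a\sim b$ and $B_i(a,b)$, where $\dot a\sim b$ ranges over the relations of $\mathcal S_w$ in copy $i$ and the extra relation $e_{0,i}\sim X_i/2$.

(II) $B_i(a,b)$ and $B_i(-a,b)$, for all $a\in\mathcal O_i$ and $b\in\mathcal E_i$.

(III) $\dot Y_i-\dot X_i\sim X_i+Y_i$ and $\dot Y_i+\dot X_i\sim X_i-Y_i$.

*Regularity.* Each of the three groups contributes zero to (3.1). Suppose all the products in (3.2) vanish at a point. Then $X_iY_i=0$ and $X_i^2=Y_i^2$, so $X_i=Y_i=0$. By (II), for each $i$ either all forms in $\mathcal O_i$ vanish or all forms in $\mathcal E_i$ vanish.

Since $m\ge3$, the same alternative holds for two distinct indices $i,i'$. Composing the two reflections shows that $(q_j,v_j)$ is unchanged by the shift $j\mapsto j+2(i-i')$. As $m$ is an odd prime, all copies are equal, and their sum is zero. This proves (3.2). The same argument shows that the $X_i$, the $Y_i$ and the forms in the sets $\mathcal O_i$ together span all linear forms.

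Let $A_w$ be the matrix given by L3.1. It satisfies (i) and (ii).

*Proof of (iii) and (iv).* Consider a motion, and assume either that $w\ne1$ or that all reaction functions are strictly increasing. Each copy is a motion of $\mathcal S_w$, so $e_{0,i}\equiv0$ by L3.3 or L3.2. The extra relation in (I) makes $X_i$ constant, and then $-2\dot X_i\sim Y_i$ makes $Y_i$ constant.

For $a\in\mathcal O_i$, the relations $B_i(a,0)$ now show that $\dot a$ is constant, and hence zero. So the motion is constant, and L3.1 gives global asymptotic stability.

*Proof of (v).* Take the motion of L3.4. With $\omega=2\pi/m$ and $M$ large, put

$$(q_i,v_i)(t)=(q,v)(t+i),\qquad X_i=M\cos\omega(t+i),\qquad Y_i=M\sin\omega(t+i).$$

By (3.5) this curve lies in the prescribed subspace. Since $\dot Y_i=\omega X_i$ and $-\dot X_i=\omega Y_i$, it satisfies (III) and the last relation of every $B_i$.

In each $B_i(a,b)$ that occurs, $\dot a$ and $b$ are smooth, even, $m$-periodic functions of $t+i$. Such a function is a Lipschitz function of $\cos\omega(t+i)$, because its derivative vanishes at the zeros of the sine. As functions of $X_i$, their Lipschitz constants are therefore $O(1/M)$, except when $b=X_i/2$.

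For large $M$, both $\dot Y_i\pm\dot a$ and $X_i\mp b$ are thus increasing bi-Lipschitz functions of $X_i$. The former has time average zero, so it changes sign at a single value of the latter. This verifies $B_i(a,b)$.

By L3.4, $e_{0,i}$ is a nondecreasing Lipschitz function of $X_i$, strictly increasing wherever it exceeds its minimum. It has time average zero, so the extra relation holds too. Extend all these functions by constants beyond the ranges visited. They become bounded nondecreasing reaction functions, and L3.1 gives (v). ∎

## 4. Adjustment When Demand Is Random

We now take rule (3.8) of [1], with additive shocks:

$$p^n_{t+1}=p^n_t+\gamma_tH^n\big((Ap_t)^n+\xi^n_{t+1}\big). \tag{4.1}$$

The $H^n$ satisfy (C1), and we add two conditions.

(C2) The vectors $\xi_t$ are i.i.d., bounded, and have mean zero. Their components may be correlated.

(C3) $0<\gamma_t\le1$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

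Fix the sequence $\gamma_t$. The mean reaction of firm $n$ is $h^n(x)=EH^n(x+\xi^n_t)$. Prices *settle* if $p_t$ is bounded and $h(Ap_t)\to0$. This allows for the displacement of equilibrium found in [1]. We call $A$ *stochastically stable* if prices settle almost surely for all reaction functions, all shocks satisfying (C2), and all initial prices.

### 4.1 *A Market with Three Firms*

Let

$$A_0=-\begin{pmatrix}1&1&1\\ c&1&1\\ 0&c&1\end{pmatrix},\qquad c=\frac56 .$$

**T4.1.** *(i) Every $A$ sufficiently near $A_0$ is absolutely stable, although no nonzero diagonal $P\ge0$ makes $PA+A'P$ negative semidefinite.*

*(ii) Let $A=A_0$ and $a,\delta>0$. Let the shocks be independent across firms, each equal to $\pm a$ with equal probabilities. There are odd reaction functions, and a nonempty open set of initial prices, for which with probability at least $1-\delta$ prices neither settle nor converge.*

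*Proof.* See Appendix A.3.

Thus stability of the deterministic rule, even for every reaction function, does not ensure that its stochastic version converges. The shocks in (ii) are symmetric and the reactions odd, so the origin remains a rest point of the mean dynamics. But two of the reaction functions are not monotone, and averaging over the shocks reverses their signs near zero.

### 4.2 *Markets with at Most Five Firms*

**T4.2.** *(i) For every $N$, a diagonally stable matrix is stochastically stable.*

*(ii) Let $N\le5$. Outside the zero set of a nonzero polynomial in the entries of $A$, stochastic stability implies diagonal stability. Moreover, the interior of the set of stochastically stable matrices is exactly the set of diagonally stable matrices.*

*Proof.* See Appendix A.4.

Part (i) uses Persidskii's Lyapunov function, whose decrease does not depend on the signs of the $h^n$. Part (ii) says that, in small markets, essentially no other source of stability withstands every noise law.

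## 5. Conclusions and Related Work

Whether a market is stable regardless of how its firms react cannot be determined by any general algorithm, even when demand is linear. For small markets, requiring that stability also survive arbitrary shocks leads back to a classical and easily tested condition.

The closest earlier undecidability results are of two kinds. Blondel and Tsitsiklis [10], and Shevchenko, Liu and Liu [11], treat linear systems under arbitrary switching in time. Others treat one given nonlinear system, either saturated [12] or polynomial [13, 14]. T2.1 concerns a single matrix together with all time-invariant nonlinearities, and the property in question is global asymptotic stability.

Several ingredients are borrowed. The proof of L3.1 combines the Lyapunov function of [6] with LaSalle's invariance principle. The tiles follow Post's correspondence problem [15], and their tolerance of backtracking is Mihailova's fibre-product argument [16].

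The proof of T4.1(i) uses a polyhedral norm, a standard device for differential inclusions [17]. In a different setting, Kharitenko [18] has shown that the Zames–Falb test can fail for stable Lur'e systems. The rank reduction in T4.2(ii) is standard in semidefinite programming [19], and it parallels the exactness of diagonal scaling for few blocks [20]. The imaginary eigenvalues used there are a failure of Abed's D-hyperbolicity, for which see [21].

The results have limits. The matrices $A_w$ have unbounded size, and the proof relies on $A_w+A_w'$ being singular. Decidability for fixed $N$, or for strictly increasing reactions, is not settled here. The counterexamples in T4.2(ii) may use correlated shocks and special initial prices, and we do not know whether that statement holds for $N\ge6$.

## Appendix

### A.1. *Proof of L3.4*

We first construct a path in the variables $(\alpha,v)$. For the moment we omit $\eta_k$ and ignore the requirement that rates average to zero.

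Put $\operatorname{sat}x=\max(-1,\min(1,x))$ and $\ell_{C,\lambda}=1+v_{C,\lambda}$, so that $\sum_\lambda\ell_{C,\lambda}=|C|$. Along the path we shall maintain

$$\lambda=\operatorname{sat}\ell_{C,\lambda}\quad\text{for all installed clauses},\qquad W=\operatorname{sat}\theta_k . \tag{A.1}$$

A *pattern* gives each switch the value $1$ (on) or $-1$ (off). It is *valid* if every installed clause has a true literal. For a valid pattern, choose a true literal in each clause as its *carrier*. Put $\ell_{C,\lambda}=\lambda$ for the other literals, and give the carrier the remainder, which is at least 1.

If two valid patterns differ in one switch, each clause has a literal true in both. With these literals as carriers, the straight segment between the two points satisfies the clause equations in (A.1). For a fixed pattern the solutions $\ell$ form a convex set, so carriers can also be changed along a straight segment. Any sequence of valid patterns with single changes thus yields a polygonal path.

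Call the $f$'s and $g$'s *data* switches. At a vertex $u$ of $\Gamma$, let exactly $f_u$, $g^1_{\phi_1(u)}$ and $g^2_{\phi_2(u)}$ be on among them. To cross an edge from $u$ to $u'$, turn on the missing $g$'s, turn on $f_{u'}$, turn off $f_u$, and turn off the superfluous $g$'s. Throughout, each clause in (a)–(c) has a true data literal.

*The working path.* Suppose $w=w_0,w_1,\dots,w_d=\emptyset$ is a sequence of insertions and deletions. Each pair $(w_{j-1},w_j)$ is a concatenation of tiles. Hence so is $(wQ,Q)$, where $Q=w_1\cdots w_d$.

Walk from $o$ around the corresponding cycles. Then walk backwards around the cycles $(\sigma,\sigma)$ for the letters of $Q$, last letter first, and proceed to $\hat o$. Apart from pauses, each $\phi_k$ maps this walk to a walk followed by its reversal. So $g^k$ describes a polygon and then retraces it. Let $s_k\ge0$ be the arc-length position on that polygon. It begins and ends at 0, and $g^k$ is a piecewise linear function of it.

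The *working path* follows this walk with $W=S=T=1$, all markers off, and $\theta_k=1+s_k$. The literals in (d) are constant along it, and we keep their $\ell$'s constant. In each clause containing a marker we use a fixed carrier $\bar e$, where $e$ is a marker other than $e_0$. In the clauses (a)–(c) we have $\ell_{C,\bar W}=-1$.

*The shadow path.* This has the same parameter, with $(W,S,T)=(-1,1,-1)$, all markers off, all data switches negated, and $\theta_k=-2-s_k$. The $\ell$'s in (d) are again constant, and the marker clauses keep their carriers. In (a)–(c), negate the $\ell$'s of the data literals and put $\ell_{C,\bar W}=2|C|+1$. Then (A.1) holds, and the sum of the working and shadow paths is constant.

*The whole path.* To *visit* $C\in\mathcal P$ is to turn $e_C$ on and off, and then $e_C^*$ on and off, while all literals of $C$ are true. Proceed as follows, changing $\theta_k$ only where indicated.

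1. Start from the initial point of the shadow path, modified by having $e_0$ on. Turn $e_0$ off.
2. Follow the shadow path.
3. The data switches are now unconstrained. Visit the clauses (a)–(c) and the last clause of (d), and then set the data to the vertex *in*. Meanwhile raise $\theta_k$ from $-2$ to $-1$, linearly and strictly on each segment.
4. Turn $W$ on, with $\theta_k=W$. Turn $S$ off and visit $\{W,\bar S,\bar T\}$. Turn on $S$ and then $T$, and visit $\{W,S,T\}$. Cross from *in* to $o$.
5. Follow the working path.
6. Cross from $\hat o$ to *out* and turn $S$ off. Turn $W$ off, with $\theta_k=W$. Turn $f_{\rm in}$ on and visit the third clause of (d).

Every pattern used is valid, and every switch takes both values. Along the whole path, $g^k$ is one continuous piecewise linear function of $\theta_k$. Step 2 defines it below $-2$ and step 3 on $[-2,-1]$. It is constant on $[-1,1]$, and step 5 defines it above 1. Put $\eta_k=K\theta_k$, with $K$ larger than the absolute values of all its slopes.

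*The timing.* Count steps 2 and 5 as one piece each, and every other straight segment as one piece. The patterns in steps 1, 3, 4 and 6 depend only on $w$. So we can compute an upper bound $\nu$ on the number of pieces without knowing whether $w=1$. Increase $\nu$ until $m=2\nu+1$ is prime, and add constant pieces at the end.

Traverse piece $j$ during $[j-1,j]$. For straight pieces use one smooth, strictly increasing profile $\chi:[0,1]\to[0,1]$, with $\chi(0)=0$, $\chi(1-t)=1-\chi(t)$, and all derivatives zero at the ends. For the working and shadow paths use a common smooth parametrization with all derivatives zero at the ends and corners. Rest during $[\nu,\nu+1]$, and extend to an even curve $\zeta=(\alpha,v)$ of period $m$.

The working and shadow paths have a constant sum, which equals the sum of the straight pieces with the same endpoints. The same is true of their reversals. Hence, for $0\le t\le1$,

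$$\sum_{j=0}^{m-1}\zeta(t+j)=\sum_{j=0}^{m-1}\big[\zeta(j)+\chi(t)(\zeta(j+1)-\zeta(j))\big]=\sum_{j=0}^{m-1}\zeta(j).$$

Subtract from $\zeta$ its time average, which makes this constant zero, and put $q=\int_0^t\alpha$. Then $q$ is odd and periodic. The sum $\sum_jq(t+j)$ is constant and odd, so it vanishes. This gives (3.5).

In each relation, the left side is a nondecreasing Lipschitz function of the right side. The function has a single zero, at which it changes sign. For the saturations this holds because each switch had its average strictly between $-1$ and $1$; the remaining functions are strictly increasing. Extending by constants gives bounded reaction functions. The assertion about $e_0$ follows from step 1. ∎

### A.2. *Cycles Sustained by Noise*

**LA.1.** *Let $D$ be a real diagonal matrix. Let $\mathcal V$ be an invariant subspace of $DA$ on which the eigenvalues are simple, include $\pm i$, and are otherwise real and negative. Suppose that the shocks satisfy (C2), have entries $\pm1$, and satisfy $K\xi_t\in\mathcal V$ for some positive diagonal $K$. For each $\delta>0$ there are odd reaction functions, and a nonempty relatively open set of $p_0\in\mathcal V$, for which with probability at least $1-\delta$ prices neither settle nor converge.*

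*Proof.* Scale $K$ so that $k_n>|d_n|$. For $|x|\le\frac12$ put

$$H^n(x\pm1)=\varepsilon(d_nx\pm k_n).$$

Extend linearly on $[-\frac12,\frac12]$ and by constants beyond $\pm\frac32$. This is an odd reaction function. As long as $|Ap_t|_\infty\le\frac12$, we have $h(Ap_t)=\varepsilon DAp_t$ and

$$p_{t+1}=p_t+\varepsilon\gamma_t(DAp_t+K\xi_{t+1}).$$

Consider this linear recursion on $\mathcal V$ for all $t$. The coordinate belonging to an eigenvalue $\mu$ obeys

$$\zeta_{t+1}=(1+\varepsilon\gamma_t\mu)\zeta_t+\varepsilon\gamma_t\nu_{t+1},$$

with $\nu_t$ bounded, independent and of mean zero. Put $\rho_t=\prod_{s<t}(1+\varepsilon\gamma_s\mu)$.

For $\mu=i$ we have $1\le|\rho_t|\le\exp(\varepsilon^2\sum\gamma_s^2)$, and $\zeta_t/\rho_t$ is a martingale with total variance $O(\varepsilon^2)$. For $\mu<0$ and small $\varepsilon$, the $\rho_t$ are positive and decreasing, and summation by parts gives

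$$|\zeta_t-\rho_t\zeta_0|\le2\varepsilon\sup_\tau\Big|\sum_{s<\tau}\gamma_s\nu_{s+1}\Big| .$$

In both cases Doob's inequality shows that $\sup_t|\zeta_t-\rho_t\zeta_0|\to0$ in probability as $\varepsilon\to0$, uniformly in $p_0$.

Take $p_0$ in a small relatively open set near the origin on which the coordinate for $i$ is bounded away from zero. For small $\varepsilon$, with probability at least $1-\delta$, the linear recursion stays in $|Ap|_\infty\le\frac12$ and that coordinate stays away from zero. On this event the recursion coincides with (4.1), and $h(Ap_t)\not\to0$. The martingale has a nonzero limit, while $\arg\rho_t$ increases to infinity by vanishing steps. So $p_t$ does not converge. ∎

### A.3. *Proof of T4.1*

(i) Let $A_n$ be the $n$th column of $A$, and put $R_ny=y-y^nA_n/a_{nn}$. With $u_k$ and $\omega_k$ as in the table, define the norm

$$\|y\|=\min\Big\{\sum\omega_k|x_k| : y=\sum x_ku_k\Big\}.$$

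For $A=A_0$, the table lists $R_nu_k$ for every $n$ with $u_k^n\ne0$.

| $k$ | $u_k$ | $\omega_k$ | images | upper bounds on their norms |
|---|---|---|---|---|
| 1 | $(1,0,0)$ | 102 | $R_1u_1=-cu_2$ | 100 |
| 2 | $(0,1,0)$ | 120 | $R_2u_2=-u_4$ | 119 |
| 3 | $(0,0,1)$ | 22 | $R_3u_3=-u_7$ | 21 |
| 4 | $(1,0,c)$ | 119 | $R_1u_4=-cu_5$; $R_3u_4=(1-c)u_1-cu_2$ | 118⅓; 117 |
| 5 | $(0,1,-1)$ | 142 | $R_2u_5=-u_3-u_4$; $R_3u_5=u_6$ | 141; 141 |
| 6 | $(1,2,0)$ | 141 | $R_1u_6=(2-c)u_2$; $R_2u_6=-cu_3-u_4$ | 140; 137⅓ |
| 7 | $(1,1,0)$ | 21 | $R_1u_7=(1-c)u_2$; $R_2u_7=-cu_3$ | 20; 18⅓ |

Each bound is less than $\omega_k$, and this persists for $A$ near $A_0$. If $u_k^n=0$, then $R_nu_k=u_k$. So there is $\epsilon>0$ with $\|R_nu_k\|\le\omega_k-\epsilon|u_k^n|$ for all $k,n$. It follows that

$$\|R_ny\|\le\|y\|-\epsilon|y^n|\quad\text{for all }y.$$

Along (2.1), $\dot y=\sum_n\kappa_n(R_ny-y)$, where $\kappa_n=|a_{nn}|H^n(y^n)/y^n\ge0$, and $\kappa_n=0$ if $y^n=0$. By convexity, the upper right derivative of $\|y\|$ is at most $-\epsilon\sum|a_{nn}H^n(y^n)|$. Since $A$ is nonsingular, it is absolutely stable.

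Now suppose that $P\ge0$ is diagonal and $y'PA_0y\le0$ for all $y$. On the plane $y=(x,0,z)$ the discriminant condition gives $P_1\le4P_3$. On the plane $y=(x,-cx-z,z)$ it gives $c^4P_3\le4(1-c)^2P_1$. Hence

$$625P_3\le144P_1\le576P_3 .$$

So $P_1=P_3=0$. Since $y^2(A_0y)^2$, the product of the second components, takes both signs, $P_2=0$ as well. Compactness of the set of such $P$ with trace 1 extends the conclusion to a neighborhood of $A_0$.

(ii) For $D=\operatorname{diag}(-3,8,-3)$ the characteristic polynomial of $DA_0$ is $(s+2)(s^2+1)$. Apply LA.1 with $\mathcal V=\mathbb R^3$. To obtain shocks of size $a$, replace $H^n(x)$ by $aH^n(x/a)$ and multiply the initial prices by $a$. ∎

### A.4. *Proof of T4.2*

(i) Let $PA+A'P$ be negative definite, and put $\Phi(y)=\sum P_n\int_0^{y^n}h^n$. By (C1) and the boundedness of the shocks, $\Phi$ is bounded below and proper, and its gradient $Ph$ is Lipschitz. Also $H(y+\xi_t)-h(y)$ is bounded uniformly in $y$. With $y_t=Ap_t$, there are therefore constants $c_1,c_2>0$ such that

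$$E_t\Phi(y_{t+1})\le\Phi(y_t)-c_1\gamma_t|h(y_t)|^2+c_2\gamma_t^2\big(1+|h(y_t)|^2\big).$$

For large $t$ we have $c_2\gamma_t\le c_1/2$. The supermartingale convergence theorem then shows that, almost surely, $\Phi(y_t)$ converges and $\sum\gamma_t|h(y_t)|^2<\infty$.

Thus $p_t$ is bounded, $\liminf|h(y_t)|=0$, and $h(y_t)$ changes by $O(\gamma_t)$ per step. Each late passage of $|h(y_t)|$ from $\epsilon$ to $2\epsilon$ adds at least a fixed positive amount to the series. There are only finitely many such passages, so $h(y_t)\to0$.

(ii) Let $\mathcal B$ be the set of matrices $A$ with one of the following properties.

(α) For some positive diagonal $D$, the matrix $DA$ has an eigenvalue with positive real part.

(β) For some real diagonal $D$, we have $DAu=iu$ with $u\in\mathbb C^N$ free of zero entries.

No member of $\mathcal B$ is stochastically stable. In case (α), linear reactions and zero shocks give unbounded prices from suitable initial points. In case (β), the plane $\mathcal V$ spanned by $\operatorname{Re}u$ and $\operatorname{Im}u$ contains a vector $x$ without zero entries. Apply LA.1 with $k_n=|x^n|$ and $\xi_t=\pm\operatorname{sign}x$.

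We claim that, for $N\le5$, every $A$ which is not diagonally stable is a limit of members of $\mathcal B$. All changes made to $A$ below are arbitrarily small.

By the theorem of Barker, Berman and Plemmons [22], $A$ fails to be diagonally stable exactly when some nonzero positive semidefinite $B$ has $(AB)_{nn}\ge0$ for all $n$. Add a small positive multiple of $I$ to $A$, so that these numbers are not all zero.

Suppose $B$ has rank at least 3. The symmetric matrices with range inside that of $B$ form a space of dimension at least $6>N$. So some nonzero $\Delta$ in this space has $(A\Delta)_{nn}=0$ for all $n$, and $\Delta$ is not a multiple of $B$. A suitable $B+s\Delta$ is then nonzero, positive semidefinite and of lower rank, with the same numbers $(AB)_{nn}$.

We may therefore suppose that $B$ has rank at most 2, so that $B=\operatorname{Re}(v\bar v')$ for a complex vector $v\ne0$. The inequalities become

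$$\operatorname{Re}\big(\bar v^n(Av)^n\big)\ge0 .$$

Adding another small multiple of $I$ makes them strict wherever $v^n\ne0$. A further small change makes $A$ nonsingular and $Av$ free of zero entries. Replace each zero entry of $v$ by a small positive multiple of $(Av)^n$. Now all the inequalities are strict. Hence $Av=(D_1+iD_2)v$, with $D_1,D_2$ real diagonal and $D_1>0$.

Consider $M_s=D_1^{-1}(A-isD_2)$ for $0\le s\le1$. The matrix $M_1$ has the eigenvalue 1. If $M_0$ has an eigenvalue with positive real part, (α) holds. Otherwise, by continuity, some $M_s$ has an eigenvalue on the imaginary axis. Then $Au=i\Lambda u$ for some $u\ne0$ and some real diagonal $\Lambda$.

The vectors $\operatorname{Re}u$ and $\operatorname{Im}u$ are independent. For otherwise $u$ could be taken real, and then $Au=0$. Perturb $u$ and the diagonal of $\Lambda$ to remove their zero entries. By this independence, a small real change of $A$ restores $Au=i\Lambda u$. Then (β) holds with $D=\Lambda^{-1}$, and the claim is proved.

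The diagonally stable matrices form an open set, so the claim and (i) give the statement about the interior. That set and $\mathcal B$ are semialgebraic, by the Tarski–Seidenberg theorem. The complement of their union has empty interior by the claim, and therefore lies in the zero set of a nonzero polynomial. ∎
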